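# The Price of Experience Replay: Sharp Limits for Conformal Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan, Lu, Zhang and Liu calibrate prediction intervals for infinite-horizon returns by pooling all windows of $n$ trajectories and reweighting them to the initial state distribution. Their guarantee is asymptotic, with the trajectory length fixed. We determine the worst-case cost of this replay step. For independent calibration trajectories from a time-homogeneous Markov decision process, the finite-sample loss of on-policy coverage is $O(\log n/n)$ beyond the weight and model errors. This holds at every trajectory length and without mixing.

We then prove on-policy lower bounds for every rule that chooses an interval radius from the pooled states and pseudo-returns. The weights and tail model are exact, the interval center is arbitrary, and trajectories are much longer than $\log n$. The worst-case mean squared error of realized coverage is asymptotically at least twice that of using one window per trajectory. Moreover, every valid rule with root-$n$ accuracy overcovers by at least $(1-o(1))\log n/(2n)$ on some instance. Weighted subsampling attains both constants.

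## 1 Introduction

**Motivation.** Split conformal prediction with $n$ independent continuous scores has coverage between $1-\alpha$ and $1-\alpha+1/(n+1)$ [2]. In policy evaluation, independent scores are available if we keep only the first window of each trajectory, but this discards most of the data. Gan et al. [1] instead place every window in a replay buffer and subsample with importance weights. They bound the limiting coverage gap by a weight error plus a model error.

Their bound assigns no cost to replay itself. We ask what that cost is, whether it grows with the trajectory length, and whether a better use of the buffer can remove it.

**Challenges.** Three features of replay prevent a direct use of existing theory.

- **Large weights.** With $m$ windows per trajectory, the normalized weights and their second moment can both be as large as $m$.
- **No mixing.** The chain may be nonstationary or absorbing, and windows overlap.
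- **Arbitrary rules.** A bad example for one quantile rule does not exclude a bias correction. A lower bound must cover every way of processing the pooled data.

**Contributions.** *(1) Finite-Sample Coverage.* We show that the total on-policy weight of a trajectory is dominated in convex order by a standard exponential variable. For data split by trajectory, this gives a finite-sample form of the guarantees in [1], uniformly in $m$. The off-policy version requires a bounded $k$-step policy ratio. *(2) Lower Bounds for All Pooled Rules.* In the on-policy setting with long trajectories, pooling at least doubles the worst-case mean squared error of realized coverage. If a pooled rule has root mean squared error at most $s\to0$, its marginal coverage varies across instances by at least $(1-o(1))\log(1/s)/n$. In particular, no uniformly consistent pooled rule has the classical $O(1/n)$ two-sided guarantee at all trajectory lengths. *(3) Matching Upper Bounds.* With exact weights and tails, the weighted subsampling of [1] attains both lower bounds, including their constants, for a suitable subsample size and rank.

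### 1.1 Related Work

**Weighted calibration.** The closest work is [1], whose theorems let $n\to\infty$ with $m$ fixed and include no lower bound. Weighted conformal prediction [3] and the bias bounds for self-normalized importance sampling in [4] do not cover dependent windows. Treating each trajectory as one bounded loss, as in conformal risk control [5], gives a correction of order $m/n$. Our leave-one-out accounting follows the exchangeability argument of [5].

**Dependent and clustered data.** Coverage bounds for a single series are known under mixing [6, 7, 8] and functional dependence conditions [9]. Barber and Pananjady [8] show that their bound is sharp for split conformal prediction. For groups that are internally exchangeable, Lee et al. [11], building on [10], obtain an $O(1/n)$ two-sided guarantee. Noonan [12] describes the first-order coverage fluctuations of a pooled quantile under clustering. We assume neither mixing nor exchangeability within a trajectory, and our lower bounds apply to all pooled rules.

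**Techniques.** Exponential laws for additive functionals of Markov processes arise from Kac's moment formula [13]. Lemma 1 is a finite-horizon inequality in that spirit, proved through the "new better than used in expectation" property of reliability theory [14]. Reducing an arbitrary algorithm to a rank-based one by Ramsey's theorem is classical [15], and Gui et al. [16] use it for online conformal prediction. To our knowledge, the countdown construction and the sharp constants below are new.

## 2 Problem Formulation

**Data and Setup.** The environment is a time-homogeneous Markov decision process (MDP) with discount factor $\gamma\in(0,1)$ and initial law $\mu$. The behavior policy $\pi_b$ and target policy $\pi$ are stationary. Write $\eta^\pi(s)$ for the law of the return $G^\pi(s)$.

We observe $n$ independent calibration trajectories with $T$ transitions each, generated by $\pi_b$ from $\mu$. A tail model $\hat\eta$, a center $\hat v$ and estimated weights are fitted on separate trajectories, and we treat them as fixed. Let $1\le k\le T$ and $m=T-k+1$. For $0\le t<m$, window $(i,t)$ has pseudo-return and score
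$$
\tilde G_{it}=\sum_{j=0}^{k-1}\gamma^jR_{i,t+j}+\gamma^kG'_{it},\qquad V_{it}=|\tilde G_{it}-\hat v(S_{it})|,
$$
where $G'_{it}\sim\hat\eta(S_{i,t+k})$ is drawn independently, once per window.

Let $\nu=\sum_{t<m}\mathrm{Law}(S_{it})$ and define
$$
a=\frac{d\mu}{d\nu}\in[0,1],\qquad \rho_{it}=\prod_{j=t}^{t+k-1}\frac{\pi(A_{ij}\mid S_{ij})}{\pi_b(A_{ij}\mid S_{ij})},\qquad b_{it}=a(S_{it})\rho_{it}.
$$
The weights of [1] are $mb_{it}$. Let $\tilde V$ be the score of a pseudo-return generated by $\pi$ from $\mu$. For bounded measurable $g$,
$$
\mathbb E\sum_{t<m}b_{it}\,g(V_{it})=\mathbb E\,g(\tilde V).\tag{1}
$$
The estimated weight $\hat b_{it}\ge0$ is a fixed function of the window, scaled so that $\mathbb E\sum_t\hat b_{it}=1$. The weight error of [1] is
$$
\varepsilon_w=\tfrac12\,\mathbb E\sum_{t<m}|\hat b_{it}-b_{it}|.
$$

**Objective.** For an independent $S_{\rm test}\sim\mu$, we report $\hat v(S_{\rm test})\pm\hat q$. Put $V_{\rm test}=|G^\pi(S_{\rm test})-\hat v(S_{\rm test})|$. The *realized miscoverage* is
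$$
\hat u=\Pr(V_{\rm test}>\hat q\mid\hat q),
$$
and the marginal coverage is $1-\mathbb E\hat u$. We want both $\hat u$ and $\mathbb E\hat u$ to be close to $\alpha\in(0,1)$.

## 3 Calibration from a Replay Buffer

### 3.1 Weighted Subsampling as a Randomized Quantile

For $\beta\in(0,1)$, define
$$
\hat q(\beta)=\inf\Big\{q\in\mathbb R:\ \sum_{i,t}\hat b_{it}\big(I\{V_{it}>q\}-\beta\big)\le0\Big\}.
$$
Draw $l$ windows with replacement, with probabilities proportional to their weights. By the quantile transform, the $r$-th largest sampled score is distributed as $\hat q(\beta)$ for an independent $\beta\sim\mathrm{Beta}(r,l+1-r)$.

Algorithm 1 of [1] repeats this $B$ times, with levels $\beta_1,\dots,\beta_B$ of mean at most $\alpha\xi+1/(l+1)$. It keeps the points covered by a fraction at least $1-\xi$ of the intervals. The intervals are nested, so the result is again $\hat q(\beta)$, where $\beta$ is the $\lceil B(1-\xi)\rceil$-th smallest level. At least $B\xi$ levels are as large as $\beta$, which gives
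$$
\mathbb E\beta\le\alpha+\frac1{\xi(l+1)}.
$$

### 3.2 Pooled Rules

A **pooled rule** is any measurable, possibly randomized choice of $\hat q$ from the unordered multiset $\{(S_{it},\tilde G_{it})\}$. It may also use $n,m,k,\gamma,\alpha$, the functions $\hat v,\hat\eta$, and the supplied weight function. It is not given the indices $(i,t)$. This class includes every $\hat q(\beta)$ in the on-policy setting, as well as any smoothing, resampling or bias correction applied to the pooled pairs.

**Why a Logarithm Appears.** A trajectory has total weight above $h$ with probability at most of order $e^{-h}$. A rule with accuracy $s$ places its threshold in a range of scores of probability about $s$. All scores in that range can therefore belong to trajectories of weight about $\log(1/s)$. Moving the other scores of those trajectories from below the threshold to above it changes marginal coverage by about $\log(1/s)/n$. We show that a pooled rule cannot compensate for this move.

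## 4 Theoretical Results

We begin with a guarantee that allows estimated weights and an estimated tail model.

**Condition 1.** (i) Every $\eta^\pi(s)$ has a density bounded by $L$. (ii) $\pi(\cdot\mid s)\ll\pi_b(\cdot\mid s)$ for all $s$, and $\rho_{it}\le\Gamma\le n+1$. In the on-policy setting, $\Gamma=1$.

**Theorem 1 (Finite-Sample Coverage).** *Assume Condition 1. Let $\beta\in(0,1)$ be independent of the data, with mean $\bar\alpha$. For every $n$ and $m$, the radius $\hat q(\beta)$ satisfies*
$$
\mathbb E\hat u\le\bar\alpha+\varepsilon_w+2\sqrt{L\gamma^k\,\bar W_1(\eta^\pi,\hat\eta)}+\frac{(1-\bar\alpha)\Gamma}{n+1}\Big(1+\log\frac{n+1}{\Gamma}\Big),
$$
*where $\bar W_1$ is the supremum over states of the 1-Wasserstein distance.*

The two middle terms are those of [1], up to a factor $\sqrt2$ that arises because taking an absolute value can double a density. The last term replaces the limit $n\to\infty$ and does not depend on $m$.

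To isolate the cost of replay, we now remove both estimation errors.

**Condition 2.** (i) $\pi=\pi_b$. (ii) The supplied weight function is a version of $d\mu/d\nu$, and $\hat\eta=\eta^\pi$. (iii) $V_{\rm test}$ has no atoms.

An *instance* is an MDP and policy, together with a center $\hat v$ and a weight function, satisfying Condition 2. For fixed $n,m,k,\gamma$ and a given rule, define
$$
\mathrm{Err}=\sup\big\{\mathbb E(\hat u-\alpha)^2\big\}^{1/2},\qquad \mathrm{Spread}=\sup\mathbb E\hat u-\inf\mathbb E\hat u,
$$
with extrema taken over instances. A rule is *valid* if $\mathbb E\hat u\le\alpha$ on every instance. The worst-case overcoverage of a valid rule is at least its Spread.

Split conformal prediction on the $n$ first windows has $\mathrm{Spread}=0$ and $n\,\mathrm{Err}^2\to\alpha(1-\alpha)$, because its $\hat u$ has a fixed Beta law. The next theorem shows that pooled rules cannot match this. All limits below are taken as $n\to\infty$ with $\alpha,\gamma,k$ fixed.

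**Theorem 2 (Lower Bounds for All Pooled Rules).** *Let $m=m_n\to\infty$, and consider any sequence of pooled rules.*

*(a) $\mathrm{Err}^2\ge(2-o(1))\,\alpha(1-\alpha)/n$.*

*(b) If $\mathrm{Err}\le s_n\to0$ and $m/\log(1/s_n)\to\infty$, then*
$$
\mathrm{Spread}\ge(1-o(1))\,\frac{\log(1/s_n)}{n}.
$$

**Theorem 3 (Weighted Subsampling).** *Use the $r$-th largest of $l$ weighted draws, where $l\to\infty$ and $r/(l+1)=\alpha+O(l^{-1/2})$. Uniformly over $m$ and over instances,*
$$
-(\alpha+o(1))\frac{\log l}{2n}\ \le\ \mathbb E\hat u-\frac r{l+1}\ \le\ (1-\alpha+o(1))\frac{\log l}{2n},
$$
*and*
$$
\mathrm{Err}\le\sqrt{(2+o(1))\,\alpha(1-\alpha)/n}+O(l^{-1/2}).
$$

**Corollary 1 (Sharp Constants).** *(a) Suppose $s_n\to0$, $s_n\sqrt n\to\infty$ and $m/\log(1/s_n)\to\infty$. The infimum of Spread over pooled rules with $\mathrm{Err}\le s_n$ is $(1+o(1))\log(1/s_n)/n$.*

*(b) Suppose $m/\log n\to\infty$. With $l=\lceil n\log n\rceil$ and a suitable $r$, weighted subsampling has $\mathrm{Err}^2=(2+o(1))\alpha(1-\alpha)/n$, and on every instance*
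$$
1-\alpha\le\Pr(V_{\rm test}\le\hat q)\le1-\alpha+(1+o(1))\frac{\log n}{2n}.
$$
*No pooled rule improves the constant $2$. No valid pooled rule with $\mathrm{Err}=O(n^{-1/2})$ improves the constant $1/2$.*

*Proof.* The lower bounds are Theorem 2. For (a), apply Theorem 3 with $l=\lceil C/s_n^2\rceil$ for a large constant $C$, and $r=\lceil\alpha l\rceil$. For (b), take the largest $r$ with $r/(l+1)\le\alpha-(1-\alpha+e_n)\log l/(2n)$, where $e_n\downarrow0$ sufficiently slowly. ∎

The subsample size thus controls a trade-off that applies to all pooled rules. Increasing $l$ up to order $n$ stabilizes realized coverage, at the price of a wider range of marginal coverage.

**Remark.** The hard instances in Theorem 2 have one action and a center $\hat v$ that differs from the value function. Their weight function is also positive on unvisited states, so it does not reveal the support of $\mu$. For $k=1$ they satisfy Condition 1 with $L=2/(1-\gamma)$. For $k>1$ their returns are deterministic. Example 1 shows that, for the plain weighted quantile, the logarithm appears for every $k$ even with bounded densities and a correct center.

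## 5 Examples

**Example 1: a delayed payoff.** Consider an agent that waits a random number of steps and then receives a reward of $\pm1$. Appendix E specifies this MDP and proves the following.

**Proposition 1.** *Let $m/\log n\to\infty$. For each large $n$ there is a finite-state instance with bounded return densities, and with $\hat v$ equal to the true value function, on which $\hat q(\alpha)$ has*
$$
\mathbb E\hat u\ge\alpha+(1-\alpha-o(1))\frac{\log n}{2n}.
$$

Both error terms of [1] vanish here. For $\Gamma=1$, the last term of Theorem 1 is therefore asymptotically tight within a factor of two.

**Example 2: one hidden bit.** Uniformity in $m$ requires the Markov property, and unbiased weights alone do not give it. Take states $\mathsf{hi},\mathsf{lo},\dagger$, with conditionally independent scores uniform on $[2,3]$, $[1,2]$ and $[0,1]$. Start in $\mathsf{lo}$ with a fixed probability $\epsilon$, and otherwise in $\mathsf{hi}$. Move permanently to $\dagger$ after one step, except that a start in $\mathsf{hi}$ stays there forever with probability $(nm)^{-1/2}$.

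Identity (1) still holds. If $m/n\to\infty$, then $a(\mathsf{hi})\to0$, while $a(\mathsf{lo})=1$. With probability tending to one, no sampled trajectory stays in $\mathsf{hi}$. That state then carries a vanishing share of the weight, so $\hat q(\alpha)\le2$. Coverage is at most $\epsilon+o(1)$.

## 6 Conclusion

For independent on-policy Markov trajectories, replay loses only $O(\log n/n)$ in coverage beyond the estimation errors, however long and dependent the trajectories are. With exact weights and tails and long trajectories, suitably tuned weighted subsampling is asymptotically optimal among pooled rules for both Err and Spread. These are worst-case statements, and replay can still help greatly when windows are nearly independent. Improving the worst case requires further assumptions or information, such as time stamps or trajectory labels. We have not determined the sharp off-policy constants.

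## A Preliminaries

We use three published facts.

- The $k$-step pseudo-return generated by $\pi$ from $s$ is within $W_1$ distance $\gamma^k\bar W_1(\eta^\pi,\hat\eta)$ of $\eta^\pi(s)$ [17, Proposition 4.15 and Lemma 4.33].
- If one of two laws on $\mathbb R$ has density at most $L$, their distribution functions differ by at most $\sqrt{2LW_1}$ [18].
- For any finite coloring of the $N$-element subsets of an infinite set, some infinite subset has all its $N$-element subsets of one color [19].

Extend a trajectory, together with its tail draws, to infinite length under $\pi_b$. Let $\theta_t$ be the time shift. For a nonnegative path functional $\Phi$, the Markov property and the identity $a\,d\nu=d\mu$ give
$$
\mathbb E\sum_{t<m}a(S_t)\,\Phi\circ\theta_t=\mathbb E\Phi.\tag{2}
$$
Taking $\Phi=\rho_0\,g(V_0)$ gives (1).

**Lemma 1 (Exponential Domination).** *Let $f$ be a path functional with values in $[0,1]$ and mean $p$, and let $X=\sum_{t<m}a(S_t)f\circ\theta_t$. Then $\mathbb EX=p$ and $\mathbb E(X-x)_+\le pe^{-x}$ for $x\ge0$. Consequently, for a standard exponential $\mathcal E$ and every continuous convex $\varphi$ on $[0,\infty)$,*
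$$
\mathbb E\varphi(X)\le(1-p)\varphi(0)+p\,\mathbb E\varphi(\mathcal E).
$$
*In particular, $\mathbb EX^j\le j!\,p$ for integers $j\ge1$.*

*Proof.* The mean follows from (2). Let $X_t=\sum_{j=t}^{m-1}a(S_j)f\circ\theta_j$, with $X_m=0$. The shifted sum $X\circ\theta_t$ contains all the terms of $X_t$, so $X_t\le X\circ\theta_t$. Telescoping gives
$$
(X-x)_+=\sum_{t<m}\big[(X_t-x)_+-(X_{t+1}-x)_+\big]\le\sum_{t<m}a(S_t)\,I\{X\circ\theta_t>x\}.
$$
By (2), the function $g(x)=\mathbb E(X-x)_+$ satisfies $g(x)\le\Pr(X>x)=-g'(x)$ almost everywhere. Since $g(0)=p$, we obtain $g(x)\le pe^{-x}$. Equal means and ordered values of $\mathbb E(\,\cdot-x)_+$ characterize the convex order. ∎

## B Proof of Theorem 1

**Main idea.** We add a trajectory and test each trajectory against the other $n$. With exact weights, the missed weight exceeds its nominal value by at most the weight of one trajectory.

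**(1) Leave-one-out identity.** Take $n+1$ independent trajectories and define
$$
W_i=\sum_tb_{it},\qquad D_i(v)=\sum_tb_{it}\big(I\{V_{it}\ge v\}-\beta\big).
$$
Define $\hat D_i$ in the same way with $\hat b$. Let $\hat q_{-j}$ be the radius computed without trajectory $j$, using the same $\beta$. Call window $(j,t)$ *missed* if $V_{jt}>\hat q_{-j}$. By the definition of the quantile,
$$
(j,t)\text{ is missed}\iff\sum_{i\ne j}\hat D_i(V_{jt})\le0.\tag{3}
$$
Let $\Delta$ be the total $b$-weight of missed windows minus $\beta\sum_iW_i$. Trajectory $j$ is independent of $\hat q_{-j}$, so (1) gives
$$
\mathbb E\Delta=(n+1)\big\{\Pr(\tilde V>\hat q(\beta))-\bar\alpha\big\}.\tag{4}
$$

**(2) Bound on $\Delta$.** Suppose some window is missed. Let $v$ be the smallest missed score, attained in trajectory $j$. Then $\Delta\le\sum_iD_i(v)$, and (3) yields
$$
\begin{aligned}
\Delta&\le D_j(v)+\sum_{i\ne j}(D_i-\hat D_i)(v)\\
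&\le(1-\beta)\max_iW_i+\sum_{i,t}\big[(1-\beta)(b_{it}-\hat b_{it})_++\beta(\hat b_{it}-b_{it})_+\big].
\end{aligned}
$$
The last bound also holds when no window is missed. For each $i$, normalization implies that $\sum_t(b_{it}-\hat b_{it})_+$ and $\sum_t(\hat b_{it}-b_{it})_+$ both have mean $\varepsilon_w$. Hence
$$
\mathbb E\Delta\le(1-\bar\alpha)\,\mathbb E\max_iW_i+(n+1)\varepsilon_w.
$$
Lemma 1 with $f=\rho_0/\Gamma$ gives $\mathbb E(W_i-x)_+\le e^{-x/\Gamma}$. Therefore $\mathbb E\max_iW_i\le x+(n+1)e^{-x/\Gamma}$. Choosing $x=\Gamma\log((n+1)/\Gamma)$ gives the last term of the theorem.

**(3) True returns.** This step follows [1]. Given $S_{\rm test}$, the true score has density at most $2L$. It is within $W_1$ distance $\gamma^k\bar W_1$ of the pseudo-score, because $g\mapsto|g-\hat v(S_{\rm test})|$ is 1-Lipschitz. Their distribution functions thus differ by at most $2\sqrt{L\gamma^k\bar W_1}$. Combining this with (4) proves the theorem. ∎

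## C Proof of Theorem 2

**Main idea.** We construct chains in which all positive weights are equal. On suitably labeled states, any pooled rule essentially selects a rank whose law depends only on the number of positively weighted windows. We then compare two chains in which that number has the same law.

### C.1 Countdown Chains

Fix $\delta\in(0,1)$ and an integer $M\ge0$. A trajectory draws a *track* from a finite set and an independent lifetime $\tau\ge1$ with $\Pr(\tau>z)=(1-\delta)^z$. At time $t<\tau$ it occupies the *live node*
$$
\big(\text{track},\ \min\{\tau-t,M+1\}\big).
$$
We call the second coordinate its *level*. From time $\tau$ onward it occupies an absorbing node $\dagger$.

This is a time-homogeneous Markov chain. It leaves level $M+1$ with probability $\delta$ per step and then descends deterministically. By memorylessness, its law at time $t$, restricted to live nodes, is $(1-\delta)^t$ times its initial law. The weight is therefore zero at $\dagger$ and equals
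$$
a_0=\frac{\delta}{1-(1-\delta)^m}\le1
$$
at every live node.

Assign each live node a class $c\in\{\mathsf{hi},\mathsf{mid},\mathsf{lo}\}$, omitting unused classes. Let $\mu_c$ be the initial probability of class $c$. Divide $[0,1]$ into consecutive intervals $I_{\sf hi},I_{\sf mid},I_{\sf lo}$ of these lengths. Let $N_c$ count the calibration windows that start in class $c$, and set
$$
N=\sum_cN_c,\qquad\zeta_c=\frac{a_0N_c}{n\mu_c}-1,\qquad\zeta=\max_c|\zeta_c|.
$$
By Lemma 1, $a_0N_c$ is a sum of $n$ independent variables with mean $\mu_c$ and $j$-th moment at most $j!\,\mu_c$. Expanding the fourth central moment gives
$$
\|\zeta_c\|_4=O\big((n\mu_c)^{-1/2}\big)\quad\text{when }n\mu_c\ge1.\tag{5}
$$

Let $F$ be the continuous function on $[0,1]$ with $F(0)=0$ and slope $1+\zeta_c$ on $I_c$. Then $F(1)=a_0N/n$. On $\{\zeta\le1/2\}$, define
$$
Q(j)=F^{-1}(a_0j/n),\qquad0\le j\le N.
$$

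### C.2 Reduction to Ranks

**Lemma 2.** *Fix $n,m,\delta$ and a pooled rule. There are laws $\kappa_N$ on $\{0,\dots,N\}$, for $0\le N\le nm$, with the following property. Every countdown chain with this $\delta$, and any assignment of classes, is realized by an instance. This instance can be coupled with a variable $J$, whose law given the node paths is $\kappa_N$, so that $\bar u=\mathbb E[\hat u\mid\text{node paths},J]$ satisfies*
$$
\big\|(\bar u-Q(J))\,I\{\zeta\le1/2\}\big\|_2\le7/n.
$$

*Proof.* **(1) Common inputs.** Use the state space $[0,\infty)$ and one action. For an integer $x\ge0$, *cell* $x$ is $[x,x+1/2)$. At each visit to a cell, the state is drawn uniformly from it. Cell $0$ represents $\dagger$. Set $\hat v(s)=-s$ and $a(s)=a_0I\{s\ge1\}$.

If $k=1$, take rewards i.i.d. uniform on $[0,(1-\gamma)/2]$, independent of the states. If $k>1$, take zero rewards. In either case the pseudo-returns are i.i.d., independent of the states, and lie in $[0,1/2]$. A score from cell $x$ has no atoms and lies in $[x,x+1)$. The functions $a,\hat v,\hat\eta$ given to the rule do not depend on the chain.

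**(2) Ramsey step.** Let $A$ be a set of at most $nm$ positive integers. Feed the rule one independent state and pseudo-return pair from each cell in $A$, and $nm-|A|$ pairs from cell $0$. Let $\kappa_A$ be the law of the number of scores from cells in $A$ that exceed $\hat q$.

Fix $\epsilon>0$. Partition each probability simplex into finitely many sets of total variation diameter at most $\epsilon$, and color $A$ by the set containing $\kappa_A$. Apply Ramsey's theorem successively for $|A|=1,\dots,nm$. We obtain an infinite set $\mathcal X$ and laws $\kappa_N$ such that $d_{\rm TV}(\kappa_A,\kappa_{|A|})\le\epsilon$ for all such $A\subset\mathcal X$.

**(3) Embedding.** Give each live node its own $K$ cells from $\mathcal X$, indexed $1,\dots,K$. From largest to smallest, arrange the cells first by class in the order $\mathsf{hi},\mathsf{mid},\mathsf{lo}$, then by increasing index, and then arbitrarily.

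At each visit to a node of class $c$, draw an independent $U$ uniformly from $I_c$. Divide $I_c$ into $K$ equal subintervals, and use the node's $j$-th cell if $U$ lies in the $j$-th subinterval. A cell determines its node, so the state process is a time-homogeneous Markov chain. Unused states are sent to cell $0$. The function $a$ is a version of $d\mu/d\nu$, so this defines an instance.

The cells of a given class $c$ and index have total initial probability $\mu_c/K$. Thus the tail function $v\mapsto\Pr(V_{\rm test}>v)$, evaluated at a live score $V_{it}$, is within $1/K$ of $U_{it}$. Let $J'$ count the live scores above $\hat q$. Order the $N$ labels increasingly, with $U_{(0)}=0$ and $U_{(N+1)}=1$. Then
$$
U_{(J')}-1/K\le\hat u\le U_{(J'+1)}+1/K.\tag{6}
$$

**(4) Coupling.** Take $K\ge(nm)^2/\epsilon$. With probability at least $1-\epsilon$, the live windows occupy distinct cells. If they do, and these cells form the set $A$, then $J'$ has law $\kappa_A$ given the node paths and labels. A conditional maximal coupling gives a variable $J$ with conditional law $\kappa_N$ and $\Pr(J\ne J')\le2\epsilon$. In particular, $J$ is independent of the labels given the node paths.

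Write $\langle x\rangle=\min\{1,x_+\}$, and let $N_{<c}$ be the total count of the classes preceding $c$. The formula for the mean of a uniform order statistic gives
$$
\mathbb E[U_{(j)}\mid\text{node paths}]=\sum_c\mu_c\Big\langle\frac{j-N_{<c}}{N_c+1}\Big\rangle,
\qquad\text{while}\qquad
Q(j)=\sum_c\mu_c\Big\langle\frac{j-N_{<c}}{N_c}\Big\rangle.
$$
On $\{\zeta\le1/2\}$, the conditional means of $U_{(j)}$ and $U_{(j+1)}$ are therefore within $\sum_c\mu_c/N_c\le6/n$ of $Q(j)$. By (6), the norm in the lemma is at most $6/n+1/K+\sqrt{2\epsilon}$. Taking $\epsilon$ small enough, depending only on $n$, completes the proof. ∎

### C.3 Proof of Part (a)

Take $M=0$ and $\delta=m^{-1/2}$. Use one track of class $\mathsf{hi}$ with probability $\alpha$, and one of class $\mathsf{lo}$ with probability $1-\alpha$. Let $\ell_i=\min\{\tau_i,m\}$.

The law of $J$ depends only on $N=\sum_i\ell_i$. Given the lengths and $J$, the tracks therefore remain i.i.d., and $N_{\sf hi}$ has variance $\alpha(1-\alpha)\sum_i\ell_i^2$. Since $a_0\ell_1$ converges in law to $\mathcal E$, Fatou's lemma gives
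$$
\mathbb E\Big\{\frac{a_0(J-N_{\sf hi})}n\Big\}^2\ge\frac{\alpha(1-\alpha)}n\,\mathbb E(a_0\ell_1)^2\ge(2-o(1))\frac{\alpha(1-\alpha)}n.
$$

Fix $\epsilon\in(0,1/2)$. The quantity in braces has absolute value at most $1+\zeta$. By (5), the event $\{\zeta>\epsilon\}$ contributes only $O(n^{-2})$ to its second moment. On $\{\zeta\le\epsilon\}$, the identity $F(\alpha)=a_0N_{\sf hi}/n$ implies
$$
|Q(J)-\alpha|\ge\frac{a_0|J-N_{\sf hi}|}{n(1+\epsilon)}.
$$
Jensen's inequality and Lemma 2 now give
$$
\mathrm{Err}\ge\|\bar u-\alpha\|_2\ge\frac1{1+\epsilon}\sqrt{(2-o(1))\frac{\alpha(1-\alpha)}n}-\frac7n.
$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

### C.4 Proof of Part (b)

**(1) Two chains.** Write $s=s_n$ and $d=s\log(1/s)$. Then $d\to0$ and $s=o(d)$. Part (a) also gives $d\sqrt n\to\infty$. Set
$$
p=\tfrac12\min\{\alpha,1-\alpha\},\qquad M=\lfloor m/2\rfloor,\qquad(1-\delta)^M=2d/p,\qquad h=a_0M.
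$$
The assumption on $m$ gives $h\sim M\delta\sim\log(1/s)$. Define chains $+$ and $-$ by the following classes.

| Track | Probability | Levels $1,\dots,M$ | Level $M+1$ in $+$ | Level $M+1$ in $-$ |
|---|---|---|---|---|
| 1 | $p$ | hi | mid | lo |
| 2 | $p$ | lo | lo | mid |
| 3 | $\alpha+d-p$ | hi | hi | hi |
| 4 | $1-\alpha-d-p$ | lo | lo | lo |

Both chains have $I_{\sf mid}=[\alpha-d,\alpha+d]$. Realize them by Lemma 2, with the same laws $\kappa_N$.

**(2) Coupling.** Obtain the paths of chain $-$ from those of chain $+$ by exchanging tracks 1 and 2 whenever $\tau_i>M$. This preserves the law of the paths, as well as $N$ and $N_{\sf mid}$. We may therefore use the same $J$ for both chains.

Let $\sigma_i=1$ if trajectory $i$ of chain $+$ has $\tau_i>M$ and track 1. Let $\sigma_i=-1$ if it has $\tau_i>M$ and track 2, and let $\sigma_i=0$ otherwise. Let $x_i$ count its windows at level $M+1$, and $y_i$ its windows at levels $1,\dots,M$. Then
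$$
N_{\sf mid}=\sum_ix_iI\{\sigma_i=1\},\qquad Z:=a_0(N^+_{\sf hi}-N^-_{\sf hi})=a_0\sum_i\sigma_iy_i.
$$
The summands of $Z$ are independent, centered and bounded by $h$. Each is nonzero with probability at most $4d$.

From now on, let $\zeta$ be the maximum over both chains, and put $\Omega=\{\zeta\le1/2\}$. A fourth-moment expansion and (5) give
$$
\|Z\|_4=O(h\sqrt{nd}),\qquad\|\zeta\|_4=O\big((nd)^{-1/2}\big),\qquad\|Z\zeta\|_2=O(h).\tag{7}
$$
In particular, $\Pr(\Omega^c)=O((nd)^{-2})=o(1/n)$. Writing $Q^\pm=Q^\pm(J)$, Lemma 2 yields
$$
n(\mathbb E\hat u^+-\mathbb E\hat u^-)=n\,\mathbb E[Q^+-Q^-;\Omega]+O(1).\tag{8}
$$

**(3) Expansion.** Let $\phi$ equal $1$ on $I_{\sf mid}$ and $0$ outside $(0,1)$, and be linear on $I_{\sf hi}$ and $I_{\sf lo}$. Its Lipschitz constant is $O(1)$, and $F^+-F^-=Z\phi/n$.

Put $\omega=a_0J/n$. On $\Omega$ we have $F^+(Q^+)=F^-(Q^-)=\omega$. Hence
$$
F^-(Q^-)-F^-(Q^+)=Z\phi(Q^+)/n,
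\qquad\text{so}\qquad
n(Q^+-Q^-)=-Z\phi(Q^+)/\lambda,
$$
where $\lambda$ is an average slope of $F^-$ between $Q^+$ and $Q^-$. We have $|\lambda-1|\le\zeta$ and
$$
|\omega-Q^+|\le\sum_c\mu_c|\zeta_c^+|\le\zeta.\tag{9}
$$
Consequently, $\Xi=n(Q^+-Q^-)+Z\phi(\omega)$ satisfies $|\Xi|=O(|Z|\zeta)$ on $\Omega$.

Let $\Omega'\subset\Omega$ be the event that $Q^+$, $Q^-$ and $\omega$ all lie in $I_{\sf mid}$. On this event $\lambda=1+\zeta_{\sf mid}$ and $\phi(Q^+)=\phi(\omega)=1$, so
$$
\Xi=Z\zeta_{\sf mid}+O(|Z|\zeta^2).
$$
By Jensen's inequality and Lemma 2, $\|(Q^\pm-\alpha)I_\Omega\|_2\le s+7/n=o(d)$. By (5), the middle expression in (9) is $O_P(n^{-1/2})=o_P(d)$. Thus $\Pr(\Omega')\to1$.

By (7) and Cauchy–Schwarz, $\mathbb E|Z|\zeta^2=o(h)$, and the integral of $|Z|\zeta$ over any event of vanishing probability is $o(h)$. It follows that
$$
\mathbb E[\Xi;\Omega]=\mathbb E[Z\zeta_{\sf mid}]+o(h).
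$$
The track exchange reverses the sign of $Z$ and preserves the joint law of the paths and $J$. Hence $\mathbb E[Z\phi(\omega)]=0$, and
$$
\big|\mathbb E[Z\phi(\omega);\Omega]\big|\le\mathbb E[|Z|;\Omega^c]\le2\,\mathbb E[|Z|\zeta;\Omega^c]=o(h).
$$
Since $h\to\infty$, equation (8) becomes
$$
n(\mathbb E\hat u^+-\mathbb E\hat u^-)=\mathbb E[Z\zeta_{\sf mid}]+o(h).\tag{10}
$$
The leading term no longer depends on the rule.

**(4) The covariance.** Since $\mathbb EZ=0$ and trajectories are independent,
$$
\mathbb E[Z\zeta_{\sf mid}]=\frac{\mathrm{Cov}(Z,N_{\sf mid})}{\mathbb EN_{\sf mid}}=a_0\,\frac{\mathbb E[x_1y_1\mid\tau_1>M]}{\mathbb E[x_1\mid\tau_1>M]}.
$$
Given $\tau_1>M$, the variable $\tau'=\tau_1-M$ is geometric with mean $1/\delta$, and $x_1\le\tau'$. If $\tau'\le M$, then $\tau_1\le m$, so $x_1=\tau'$ and $y_1=M$. Therefore
$$
\mathbb E[Z\zeta_{\sf mid}]\ge h\delta\,\mathbb E[\tau';\tau'\le M]=h\big\{1-(1-\delta)^M(1+M\delta)\big\}=(1-o(1))h.
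$$
Combining this with (10) and $h\sim\log(1/s)$ proves part (b). ∎

## D Proof of Theorem 3

Here $\hat b=b$, and $\tilde V$ has the law of $V_{\rm test}$. The level $\beta\sim\mathrm{Beta}(r,l+1-r)$ has mean $\bar\alpha=r/(l+1)$ and satisfies $\|\beta-\alpha\|_2=O(l^{-1/2})$. By Stirling's formula, its density is bounded by some $c_l=O(\sqrt l)$.

**(1) Marginal coverage.** Use the notation of Appendix B, and fix $h>0$. The windows whose score $v$ satisfies $\sum_iD_i(v)\le(1-\beta)h$ have total weight at most $\beta\sum_iW_i+(1-\beta)h$. To see this, evaluate the inequality at the smallest such score.

Consider any other missed window $(j,t)$. By (3) and $D_j\le(1-\beta)W_j$,
$$
-(W_j-h)_+<\sum_{i\ne j}D_i(V_{jt})\le0.
$$
Given the data, the middle expression is affine in $\beta$ with slope $-W_{-j}$, where $W_{-j}=\sum_{i\ne j}W_i$. The display therefore has conditional probability at most $c_l(W_j-h)_+/W_{-j}$.

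Lemma 1 gives $\mathrm{Var}(W_i)\le1$, so $\Pr(W_{-j}<n/2)\le4/n$. It also gives $\mathbb E[W_j(W_j-h)_+]\le(h+2)e^{-h}$. Since $W_j$ and $W_{-j}$ are independent,
$$
\mathbb E\Delta\le(1-\bar\alpha)h+(n+1)\Big\{\frac{2c_l}n(h+2)e^{-h}+\frac4n\Big\}.
$$
With $h=\frac12\log l+\log\log l$, the second term is $O(1)$. Equation (4) then gives the upper bound on $\mathbb E\hat u$.

Now apply the same argument to the scores $-V_{it}$ at level $1-\beta$. Since $\beta$ has a density, the resulting quantile equals $-\hat q(\beta)$ almost surely. Thus
$$
\Pr(V_{\rm test}<\hat q(\beta))\le1-\bar\alpha+\frac{\bar\alpha h+O(1)}{n+1}.
$$
The test score has no atoms, so this is the lower bound on $\mathbb E\hat u$.

**(2) Concentration.** Condition on $\beta$. For $u\in(0,1)$, choose $q_u$ with $\Pr(V_{\rm test}>q_u)=u$. Let
$$
X_i=\sum_tb_{it}I\{V_{it}>q_u\},\qquad X_i'=W_i-X_i,\qquad Y_i=(1-\beta)X_i-\beta X_i'.
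$$
Then $\mathbb EY_i=u-\beta$. The event $\hat u>u$ implies $\sum_{i\le n}Y_i\le0$, and the event $\hat u<u$ implies $\sum_{i\le n}Y_i>0$.

For $xy\le0$ we have $e^{x+y}\le e^x+e^y-1$. Applying Lemma 1 to $X_i$ and $X_i'$ gives
$$
\mathbb Ee^{\lambda Y_i}\le\frac u{1-\lambda(1-\beta)}+\frac{1-u}{1+\lambda\beta},\qquad-\frac1\beta<\lambda<\frac1{1-\beta}.
$$
The right side is minimized at a $\lambda$ whose sign is opposite to that of $u-\beta$. Its minimum is
$$
\big(\sqrt{u\beta}+\sqrt{(1-u)(1-\beta)}\big)^2\le1-(u-\beta)^2.
$$
Chernoff's bound yields, for every $m$ and $x>0$,
$$
\Pr(|\hat u-\beta|>x\mid\beta)\le2e^{-nx^2}.\tag{11}
$$

**(3) The constant.** Take any sequence of instances and deterministic levels $\beta_n\to\alpha$. Fix $x>0$ and put $u=\beta_n\pm x/\sqrt n$. Lemma 1 gives $\mathbb E|Y_i|^3\le6$ and
$$
\mathbb EY_i^2\le2u(1-\beta_n)^2+2(1-u)\beta_n^2=2\alpha(1-\alpha)+o(1).
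$$
Apply the central limit theorem along subsequences on which the variance converges, allowing a degenerate limit. This gives
$$
\limsup_n\Pr\big(\sqrt n\,|\hat u-\beta_n|>x\big)\le\Pr\big(|\mathcal N(0,2\alpha(1-\alpha))|\ge x\big).
$$
Integrating against $2x\,dx$, with domination from (11), gives
$$
\limsup_n\,n\,\mathbb E(\hat u-\beta_n)^2\le2\alpha(1-\alpha).
$$
The sequences were arbitrary, and (11) bounds $n\,\mathbb E[(\hat u-\beta)^2\mid\beta]$ by $2$ at every level. The same limit bound therefore holds, uniformly over instances, for our random level, which tends to $\alpha$ in probability. The triangle inequality in $L^2$ completes the proof. ∎

## E Proof of Proposition 1

**(1) The MDP.** Let $M=m-1$ and $d=n^{-1/2}\log^2n$. Choose $\delta$ so that $(1-\delta)^M=2d/(\alpha+d)$. Then $h=M\delta\sim\frac12\log n$.

The states are $1,\dots,M+1,\circ,\dagger$. With probability $\alpha+d$, start at $\min\{\tau,M+1\}$, where $\tau$ is geometric as in Appendix C. Otherwise start at $\circ$. State $z\ge2$ moves to $z-1$, and states $1,\circ,\dagger$ move to $\dagger$. The exact weights are
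$$
a(z)=\delta\ \ (1\le z\le M),\qquad a(M+1)=a(\circ)=1,\qquad a(\dagger)=0.
$$

Leaving state $1$ pays $\pm1$ with equal probability. State $\dagger$ pays independent rewards uniform on $[-\epsilon,\epsilon]$, and all other rewards are zero. The value function is zero and all return densities are bounded. The absolute return from state $z$ is within $\epsilon/(1-\gamma)$ of $\gamma^{z-1}$. For small enough $\epsilon$, scores from states $1,\dots,M$ therefore exceed those from $M+1$, which exceed those from $\circ$ and $\dagger$.

**(2) Missed weight.** Use the $n+1$ trajectories of Appendix B with $\beta=\alpha$. Let $\Sigma_0$ be the total weight at states $1,\dots,M$, minus $\alpha\sum_iW_i$. Let $N_{\rm top}$ count the trajectories that start at $M+1$. Their means are $-(n+1)d$ and $2(n+1)d$, and $W_i\le h+1$.

By Hoeffding's inequality, both variables lie within $nd/4$ of their means, except with probability at most $e^{-c\log^2n}$ for some $c>0$. On this event, for large $n$,
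$$
\Sigma_0\le-(h+1),\qquad N_{\rm top}\ge h+1-\Sigma_0.
$$
The first inequality and (3) show that every window at states $1,\dots,M$ is missed.

The scores at state $M+1$ are distinct almost surely. Let $v$ be the $r$-th largest, belonging to trajectory $j$. Then $\sum_iD_i(v)=\Sigma_0+r$ and $D_j(v)=(1-\alpha)(h+1)$. By (3), this window is missed exactly when
$$
r\le(1-\alpha)(h+1)-\Sigma_0.
$$
The bound on $N_{\rm top}$ ensures that all these ranks occur. Hence $\Delta\ge(1-\alpha)(h+1)-1$ on this event.

Off the event, $\Delta\ge-(n+1)(h+1)$. It follows that $\mathbb E\Delta\ge(1-\alpha)h-O(1)$, and (4) proves the proposition. ∎
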